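# Zero-Shot Data-Driven Low Rank Approximation in Instance-Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven algorithms for low rank approximation use past matrices to shrink the sketches of future ones. Two basic questions about them have been open: how much space can knowledge of the data save, and how much training does the saving require?

We answer both for one-pass algorithms that tolerate a little noise. For every input distribution, we determine the optimal number of linear measurements up to a constant factor, by an explicit formula. The lower bound extends, in bits, to all turnstile streaming algorithms, linear or not.

We then attain this bound with no training phase. Our algorithm reads an arbitrary sequence of square matrices, once each, and learns only from its own sketches. Its average relative error is $O(\epsilon)$. Its average memory is within a constant factor of the best noise-tolerant sketch chosen in hindsight, even if that sketch is redesigned every $1/\epsilon$ matrices. This rate of adaptation is optimal.

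## 1 Introduction

Suppose an $n\times d$ matrix arrives as a stream of additive updates, and we want a rank-$k$ approximation whose squared Frobenius error is within a factor $1+\epsilon$ of optimal. The worst-case space complexity of this low rank approximation (LRA) problem is known. Up to lower order terms, $\Theta((n+d)k/\epsilon)$ words are necessary [4] and sufficient [6]. The upper bound comes from random linear sketches, following [3, 4, 5].

**Data-driven approach to LRA.** Matrices often come in families, such as the frames of a video. Indyk, Vakilian and Yuan [2] found that a sketch trained on such a family can be much more accurate than a random sketch of equal size. Indyk, Wagner and Woodruff [1] obtained much of the gain from one to three training matrices. Both works name streaming space as a main motivation.

**Challenges and limitations.** This evidence is empirical, and the theorems of [1] concern the training matrix itself. Later generalization bounds [7, 8] compare a trained sketch with the best sketch of the same form. They need a number of training matrices that grows with $n$, and they do not say how good the best sketch is, or whether a different kind of algorithm could do better.

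Training also conflicts with streaming. Even the few-shot methods store and decompose whole training matrices, which is what a streaming algorithm is meant to avoid. When the data drifts, they must do so again.

### 1.1 Our Results

Let $\mathcal D$ be a distribution on matrices. Let $P_A$ be the projection onto the top $k$ left singular vectors of $A$, and let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\mathbb E_{A\sim\mathcal D}P_A$. Define

$$\mathrm{sd}_\epsilon(\mathcal D)=\sum_j\min\{1,\lambda_j/\epsilon\}.$$

This *statistical dimension* lies between $k$ and $k/\epsilon$, and measures how much the top subspace varies. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$\kappa(A)=\max\Big\{\sum_{i\le k}x_i:\ 0\le x_i\le1,\ \ \sum_{i\le k}x_i\sigma_i^2\le\sum_{i>k}\sigma_i^2\Big\}.$$

This is the fractional number of top directions whose total energy fits into the tail. Put $\kappa(\mathcal D)=\mathbb E\,\kappa(A)$, write $\mathcal D^\top$ for the law of $A^\top$, and set

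$$\Phi_\epsilon(\mathcal D)=d\cdot\mathrm{sd}_\epsilon(\mathcal D)+n\cdot\mathrm{sd}_\epsilon(\mathcal D^\top)+(n+d)\,\frac{\kappa(\mathcal D)}{\epsilon}.$$

**The space complexity of every distribution (Theorem 2.1).** To achieve expected relative error $\epsilon$ on $\mathcal D$ and its small perturbations, $\Theta(\Phi_\epsilon(\mathcal D))$ linear measurements are necessary and sufficient. Every streaming algorithm needs $\Omega(\Phi_\epsilon(\mathcal D))$ bits, even if it knows $\mathcal D$. No spectral gap is assumed.

When the top subspaces are spread over all directions, the formula gives the classical $(n+d)k/\epsilon$. If $\lambda_j=O((k/j)^\alpha)$ on both sides, with $\alpha>1$, and the tails are small, it gives $O((n+d)k/\epsilon^{1/\alpha})$. If $\kappa(\mathcal D)=\Omega(k)$, no amount of training saves a noise-tolerant algorithm more than a constant fraction of its measurements.

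**A zero-shot algorithm (Theorem 2.2).** One algorithm attains this bound on every sequence of square matrices, with no training set and no distributional assumption. It makes one pass over each matrix and receives no other feedback. Its memory bound includes everything it has learned. It pays the equivalent of $1/\epsilon$ extra rounds whenever the data changes, and this cost is necessary (Proposition 2.3).

**Limitations of our approach.** The bounds match for linear measurements. For general streaming algorithms, the upper bound counts words and the lower bound counts bits. In Theorem 2.2, error and memory are averaged over time, and the benchmark knows the matrices in each time interval but not their order. The learned rows are dense. We have not optimized constants or run experiments.

### 1.2 Preliminaries

**Low rank approximation.** Every input has rank greater than $k$ and comes with a fixed SVD. Let $A_k$ be its rank-$k$ truncation and $\tau(A)=\|A-A_k\|_F$. The error of an output $\hat A$ of rank at most $k$ is

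$$\mathrm{err}(A,\hat A)=\min\big\{1,\ \|A-\hat A\|_F^2/\tau(A)^2-1\big\}.$$

All projections are orthogonal. Diagonalizing $\mathbb EP_A$ gives

$$\mathrm{sd}_\epsilon(\mathcal D)=\min_{H\text{ a projection}}\Big(\operatorname{rank}H+\tfrac1\epsilon\,\mathbb E\|(I-H)P_A\|_F^2\Big).\tag{1}$$

Also, $\mathrm{sd}_\theta\ge(\epsilon/\theta)\,\mathrm{sd}_\epsilon$ whenever $\theta\ge\epsilon$.

**One-pass algorithms.** An *algorithm of size $\ell$* is one of the following:

- A *linear sketch*, which computes its output from $\ell$ non-adaptive linear measurements of the input.
- A *streaming algorithm*, which reads real additive updates to the entries and keeps $\ell$ bits between updates. Its guarantee must hold however the input is split into updates.

In both cases, randomness, computation and read-only advice about $\mathcal D$ are free.

**Noise tolerance.** An algorithm tailored to a finite dataset could recognize each matrix by a fingerprint and print a stored answer. A meaningful benchmark must therefore tolerate some noise.

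Fix $\gamma\in(0,\frac12]$. Pad each $n\times d$ matrix with zeros to size $3n\times3d$, so that noise may also add rows and columns. A *$\gamma$-perturbation* of $A$ is any $A'$ with $\|A'-A\|_F\le\gamma\,\tau(A)$. A $\gamma$-perturbation of $\mathcal D$ is the law of such an $A'$, chosen possibly at random given $A\sim\mathcal D$. An algorithm is *$\epsilon$-accurate near $\mathcal D$* if its expected error is at most $\epsilon$ on every $\gamma$-perturbation of $\mathcal D$.

Throughout, $\epsilon$ is below a constant depending on $\gamma$, and $n,d\ge(k/\epsilon)^c$ for a large absolute constant $c$. Constants in $\Omega(\cdot)$ may depend on $\gamma$.

**Oblivious sketches.** A CountSketch matrix has one random sign in each column, placed in a uniformly random row. We use three known facts.

- **(F1)** [5, 13] If $C$ is a CountSketch with $m$ rows, then $\mathbb E\|R^\top(I-C^\top C)B\|_F^2\le\frac2m\|R\|_F^2\|B\|_F^2$ for fixed $R,B$.
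- **(F2)** [14, proof of Theorem 10.5] If $G$ is Gaussian with $2k+1$ rows and $\Pi_0$ projects onto the row space of $GA$, then $\mathbb E\|A(I-\Pi_0)\|_F^2\le2\tau(A)^2$.
- **(F3)** [5, 15] Fix a matrix $B$ and a subspace $L$ of dimension at most $m$, where $m\ge k$. Let $T$ be a CountSketch with $\mathrm{poly}(m/\delta)$ rows. With probability at least $1-\delta$, we have $\tau(TB)^2=(1\pm\delta)\tau(B)^2$, and $\|T(B-B')\|_F^2=(1\pm\delta)\|B-B'\|_F^2$ for all $B'$ with columns in $L$.

### 1.3 Related Work

Bartlett, Indyk and Wagner [7] and Sakaue and Oki [8] bound the fat shattering dimension of learned sketches with $s$ nonzeros per column between $\Omega(ns)$ and $\tilde O(nsk)$. Li et al. [9] learn the positions of the nonzeros. They obtain $O(k\log k+k/\epsilon)$ rows when the training and test matrices have similar ridge leverage scores. Boullé and Townsend [10] analyze Gaussian sketches whose covariance encodes prior knowledge. Aamand et al. [11] add predicted directions to Frequent Directions, for row arrivals and a different error measure.

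The lower bounds of Clarkson and Woodruff [4] and Epperly and Webber [12] concern worst-case inputs. To our knowledge, no previous lower bound for streaming LRA is tight for each distribution.

Several of our ingredients have earlier sources. Appending random rows to learned ones is the safeguard of [2]. Treating one subspace exactly and sketching the remainder is a standard way to reduce variance, as in Hutch++ [16]. Recovering an LRA from left, right and core sketches follows [6], and estimating $\tau(A)$ from a core sketch appears in [17]. Subspace recycling has been used as a heuristic [18].

Our update rule borrows the shrinkage step of Frequent Directions [19]. Its analysis is a tracking argument in the style of [20], with the aim of a self-improving algorithm [21]. The lower bound combines the insert-then-delete method of [4] with Gaussian information bounds of the kind used in [22].

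## 2 Instance-Optimal LRA Algorithms

### 2.1 The Space Complexity of a Distribution

Our basic routine receives predictions $H_1,H_2$ for the left and right top subspaces. Set $\delta=\epsilon/40$. In all our uses, the $m_i$ and the ranks of the $H_i$ are $O(k/\epsilon)$.

---

**Algorithm 1: OnePass$(H_1,H_2,m_1,m_2)$**

1. For $i=1,2$, form $S_i$ by stacking a basis of the range of $H_i$, a CountSketch with $m_i$ rows, and a Gaussian matrix with $2k+1$ rows.
2. Draw CountSketch matrices $T_1,T_2$ with $\mathrm{poly}(k/\epsilon)$ rows, as in (F3).
3. In one pass, compute $S_1A$, $AS_2^\top$ and $T_1AT_2^\top$.
4. Let $\hat A$ minimize $\|T_1(A-B)T_2^\top\|_F$ over all $B$ of rank at most $k$ with rows in the row space of $S_1A$ and columns in the column space of $AS_2^\top$.
5. Let $\hat e$ be $\|T_1(A-\hat A)T_2^\top\|_F^2/\tau(T_1AT_2^\top)^2-1$, clipped to $[0,1]$. If the denominator vanishes, let $\hat e=1$.
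6. **Return** $\hat A$ in factored form, and the error estimate $\hat e$.

---

All the random matrices are independent. Step 4 has a closed-form solution [23].

**Theorem 2.1.** *Let $\mathcal D$ be any finitely supported distribution on $n\times d$ matrices, each scaled so that $\tau(A)=1$.*

*(a) With suitable parameters, OnePass is a linear sketch of size $O(\Phi_\epsilon(\mathcal D))$ that is $\epsilon$-accurate near $\mathcal D$.*

*(b) Every linear sketch or streaming algorithm that is $\epsilon$-accurate near $\mathcal D$ has size $\Omega(\Phi_\epsilon(\mathcal D))$.*

The scaling changes neither relative errors nor $\Phi_\epsilon$.

### 2.2 Zero-Shot Algorithm

The second algorithm builds its own predictions. For each side it keeps a matrix $0\preceq M\preceq I$ in factored form, which acts as a cache of directions. Directions in the latest output get weight one, and then all weights decrease by $\epsilon$. The number of random rows grows when the estimated error is large and decays otherwise. Below, $(\cdot)_+$ sets negative eigenvalues to zero.

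---

**Algorithm 2: ZeroShot$(k,\epsilon)$**

Initialize $M_1=M_2=0$ and $m=k$. For each matrix in the sequence:

1. Let $H_i$ project onto the range of $M_i$. Run OnePass$(H_1,H_2,\lceil m\rceil,\lceil m\rceil)$ with fresh randomness, and **output** $\hat A$.
2. Let $\hat P_1,\hat P_2$ be rank-$k$ projections whose ranges contain the column space and the row space of $\hat A$, respectively.
3. For $i=1,2$, set $M_i\leftarrow\big(\hat P_i+(I-\hat P_i)M_i(I-\hat P_i)-\epsilon I\big)_+$.
4. Set $m\leftarrow(1+\hat e)(1-\epsilon)m$, clipped to $[k,k/\epsilon]$.

---

**Theorem 2.2.** *Run ZeroShot on any sequence $A_1,\dots,A_N$ of $n\times n$ matrices. Let $w_t$ be the total number of words it uses in round $t$. For an interval $\mathcal I$ of rounds, let $\mathcal D_{\mathcal I}$ be the empirical distribution of $(A_t)_{t\in\mathcal I}$.*

*(a) For every interval $\mathcal I$,*

$$\mathbb E\sum_{t\in\mathcal I}\mathrm{err}(A_t,\hat A_t)\le42\epsilon|\mathcal I|+2\ln(1/\epsilon).$$

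*(b) Always $w_t=O(nk/\epsilon)$. For every partition of the rounds into intervals,*

$$\mathbb E\sum_{t=1}^Nw_t=O\Big(\sum_{\mathcal I}\big(|\mathcal I|+1/\epsilon\big)\,\Phi_\epsilon(\mathcal D_{\mathcal I})\Big).$$

*The same bound holds if the algorithm is given a $\gamma$-perturbation of each $A_t$ instead.*

*(c) Suppose $N\ge\epsilon^{-1}\ln(1/\epsilon)$ and every $A_t$ satisfies $\sigma_k^2-\sigma_{k+1}^2\ge\beta\,\tau(A_t)^2$. Then, on the unperturbed sequence, the bound in (b) also holds with $1/\beta$ in place of $\kappa/\epsilon$ in the definition of $\Phi_\epsilon$.*

The algorithm knows neither the partition nor $\beta$. Running it with $\epsilon/50$ gives average error at most $\epsilon$ on long sequences, and changes (b) by a constant factor. By Theorem 2.1, its average memory is then within a constant factor of the best noise-tolerant sketches for any intervals of length at least $1/\epsilon$.

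That length cannot be reduced.

**Proposition 2.3.** *Let $1\le L\le10^{-5}/\epsilon$. There is a random sequence made of runs of identical matrices, with mean run length $L$ and $\Phi_\epsilon=O(nk)$ on each run, for which the following holds. Any algorithm that fixes its size before each round and has expected average error at most $\epsilon$ has expected average size $\Omega(nk/(\epsilon L))$. This holds even if it is shown all earlier matrices for free.*

### 2.3 Overview of Analysis

Full proofs appear in Appendices A and B.

**Upper bound: Theorem 2.1(a).** Let $r=\|(I-H)P_A\|_F^2$ be the loss of a prediction $H$. For square matrices and $H=S^\top S$, this is the surrogate loss of [1], where it is shown to imply relative error $O(r)$ when small. We show that adding $m+O(k)$ random rows reduces the error to $O(r/m)$. The learned and random rows thus multiply their gains. Balancing $\operatorname{rank}H$ against $m=r/\epsilon$ gives eq. (1). Noise adds $O(\kappa)$ to $r$.

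**Lower bound: Theorem 2.1(b).** We append Gaussian noise $X$ to $A$ so that any good LRA reveals $P_AX$. Large eigenvalues of $\mathbb EP_A$ are handled by placing the noise along their eigenvectors.

Small eigenvalues are harder. The noise must align with the particular matrix $A$, and a nonlinear algorithm could detect this alignment. We therefore insert noise along all possible directions, and later delete all but the true directions and some decoys. After a suitable reweighting, a true direction is exchangeable with the decoys, so the algorithm must remember them all.

**Zero-shot algorithm: Theorem 2.2.** A potential function shows that the cache competes with the best $H$ in eq. (1) on every interval. The cache is fed approximate subspaces, so errors could in principle accumulate. But the Gaussian rows keep each output within expected squared distance $O(\kappa+\epsilon k)$ of the true subspace, whatever the cache contains. Learning from outputs therefore costs $O(\kappa/\epsilon+k)$ rows, which the lower bound shows are needed anyway.

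## A Proof of Theorem 2.1

### A.1 Sketching with a Prediction

**Lemma A.1.** *Let $S$ be formed from $H$ and $m$ as in step 1 of OnePass, and let $\Pi$ project onto the row space of $SA$. Then*

$$\mathbb E\|A_k(I-\Pi)\|_F^2\le\tfrac4m\|(I-H)P_A\|_F^2\,\tau(A)^2.$$

*Proof.* Write $P_A=UU^\top$, where $U$ has $k$ orthonormal columns, and put $R=(I-H)U$. Let $C$ be the CountSketch block of $S$, and let $\Pi_0$ be as in (F2) for its Gaussian block.

The columns of $\tilde U=HU+C^\top CR$ lie in the row space of $S$, so $\tilde U^\top A(I-\Pi)=0$. Also $(I-\Pi_0)(I-\Pi)=I-\Pi$. Hence

$$\|A_k(I-\Pi)\|_F=\|(U-\tilde U)^\top A(I-\Pi)\|_F\le\|R^\top(I-C^\top C)A(I-\Pi_0)\|_F.$$

Apply (F1) and then (F2). ∎

**Lemma A.2.** *Run OnePass on $A$, and put*

$$\bar r=\|(I-H_1)P_A\|_F^2/m_1+\|(I-H_2)P_{A^\top}\|_F^2/m_2.$$

*There is a random variable $z\ge0$ with $\mathbb Ez\le8\bar r$ such that, with probability at least $1-2\delta$,*

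$$\|A-\hat A\|_F^2\le(1+5\delta)(1+z)\,\tau(A)^2.\tag{2}$$

*Moreover, $\mathbb E\,\mathrm{err}(A,\hat A)\le9\bar r+7\delta$ and $\mathbb E|\hat e-\mathrm{err}(A,\hat A)|\le12\delta$.*

*Proof.* Let $\Pi_c,\Pi_r$ project onto the column and row spaces in step 4. Put $\xi_c=\|(I-\Pi_c)A_k\|_F$ and $\xi_r=\|A_k(I-\Pi_r)\|_F$. The matrix $B=\Pi_cA_k\Pi_r$ is feasible, and

$$\begin{aligned}A_k-B&=(I-\Pi_c)A_k+\Pi_cA_k(I-\Pi_r)\\&=(I-\Pi_c)A_k+A_k(I-\Pi_r)-(I-\Pi_c)A_k(I-\Pi_r).\end{aligned}$$

The first line gives $\|A_k-B\|_F^2\le\xi_c^2+\xi_r^2$. In the second line, the first two terms are orthogonal to $A-A_k$. The third has nuclear norm at most $\xi_c\xi_r/\sigma_k$, since $A_k=A_kA_k^+A_k$. As $\|A-A_k\|_2\le\sigma_k$, we obtain

$$\|A-B\|_F^2\le\tau(A)^2+(\xi_c+\xi_r)^2.$$

Let $z=(\xi_c+\xi_r)^2/\tau(A)^2$. Lemma A.1, applied to $A$ and $A^\top$, gives $\mathbb Ez\le8\bar r$.

Apply (F3) to $T_1$ and $A$, and then to $T_2$ and $(T_1A)^\top$. With probability at least $1-2\delta$, the core sketch preserves $\tau(A)^2$ and the squared error of every feasible matrix up to factors $(1\pm\delta)^2$. Since $(1+\delta)^2/(1-\delta)^2\le1+5\delta$, this event implies eq. (2) and $|\hat e-\mathrm{err}|\le10\delta$. The expectation bounds follow because $\hat e$ and $\mathrm{err}$ lie in $[0,1]$. ∎

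**Lemma A.3.** *If $\hat P$ is a rank-$k$ projection and $\|(I-\hat P)A\|_F^2\le\alpha\,\tau(A)^2$ with $\alpha\ge1$, then $\|P_A-\hat P\|_F^2\le2\alpha\,\kappa(A)$.*

*Proof.* Let $u_i$ be the left singular vectors of $A$. The numbers $x_i=\|(I-\hat P)u_i\|^2/\alpha$ are feasible in the definition of $\kappa(A)$, and $\|P_A-\hat P\|_F^2=2\alpha\sum_{i\le k}x_i$. ∎

The function $\tau$ is 1-Lipschitz in the Frobenius norm. So any $\gamma$-perturbation $A'$ satisfies $\|(I-P_{A'})A\|_F\le\tau(A')+\gamma\tau(A)\le2\tau(A)$, and hence

$$\|P_A-P_{A'}\|_F^2\le8\kappa(A).\tag{3}$$

**Proof of Theorem 2.1(a).** Let $H_1$ attain the minimum in eq. (1), and set $m_1=\lceil400(\mathrm{sd}_\epsilon(\mathcal D)+\kappa(\mathcal D)/\epsilon)\rceil$. Define $H_2,m_2$ in the same way from $\mathcal D^\top$. On any perturbation of $\mathcal D$, eq. (3) gives

$$\mathbb E\|(I-H_1)P_{A'}\|_F^2\le2\epsilon\,\mathrm{sd}_\epsilon(\mathcal D)+16\kappa(\mathcal D)\le\epsilon m_1/25,$$

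and likewise on the right. By Lemma A.2, the expected error is at most $18\epsilon/25+7\epsilon/40<\epsilon$. The size is $O(dm_1+nm_2)+\mathrm{poly}(k/\epsilon)=O(\Phi_\epsilon(\mathcal D))$. ∎

### A.2 An Estimation Problem

The main step toward part (b) is the following statement.

**Proposition A.4.** *Let $\mathcal D$ be as in Theorem 2.1, let $0<\theta\le1$, and suppose $d\ge10^4k^2/\theta^2$. There is a $\gamma$-perturbation of $\mathcal D$, obtained by appending $2d$ columns, on which every algorithm of size $\ell\le d\cdot\mathrm{sd}_\theta(\mathcal D)/256$ has expected error at least $\gamma^2\theta/10^4$.*

Write $s=\mathrm{sd}_\theta(\mathcal D)$, so that $k\le s\le k/\theta$. Call a function a *summary of size $\ell$* if it is an affine map into $\mathbb R^\ell$ or takes at most $2^\ell$ values.

**Claim A.5.** *If $Z$ is standard Gaussian in $\mathbb R^a$ and $f$ is a summary of size $\ell$, then $v:=\mathbb E\|Z-\mathbb E[Z\mid f(Z)]\|^2\ge a-2\ell$.*

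*Proof.* In the affine case, $v\ge a-\ell$. In the finite case, Gaussians maximize entropy for a given second moment, so the mutual information satisfies

$$\ell\ln2\ge I(Z;f(Z))\ge\tfrac a2\ln\tfrac av\ge\tfrac12(a-v).\qquad∎$$

Consider a finite family of unit vectors $(g_\omega)_{\omega\in\Omega}$ in $\mathbb R^n$. Let $Z$ have independent rows $z_\omega^\top$ with $z_\omega\sim N(0,I_d)$. Let $\Xi$ be an independent $n\times d$ standard Gaussian matrix, and put

$$W=\sum_{\omega\in\Omega}g_\omega z_\omega^\top.$$

For $J\subseteq\Omega$, define the *side information*

$$\mathcal S_J=\big((z_\omega)_{\omega\notin J},\ W+\Xi\big).$$

Let $G_J$ have columns $g_\omega$ for $\omega\in J$, and put $\Gamma_J=G_J^\top G_J$. Given $\mathcal S_J$, the columns of the submatrix $Z_J$ are independent Gaussians with covariance $(I+\Gamma_J)^{-1}$. Thus $Z_J=\mathbb E[Z_J\mid\mathcal S_J]+(I+\Gamma_J)^{-1/2}Z'$, where $Z'$ is standard Gaussian and independent of $\mathcal S_J$. Consequently,

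$$W-\mathbb E[W\mid\mathcal S_J]=Y_JZ',\qquad Y_J=G_J(I+\Gamma_J)^{-1/2},\qquad\|Y_J\|_2\le1.\tag{4}$$

This norm bound is the reason for revealing $W+\Xi$.

Given a summary $f=f(Z)$ of size $\ell$, define

$$\Delta_J=\mathbb E\big[(W-\mathbb E[W\mid f,\mathcal S_J])(W-\mathbb E[W\mid f,\mathcal S_J])^\top\big].$$

Shrinking $J$ adds information, so

$$J'\subseteq J\quad\Longrightarrow\quad\Delta_{J'}\preceq\Delta_J.\tag{5}$$

**Lemma A.6.** *For every fixed $J$,*

$$\sum_{\omega\in J}g_\omega^\top\Delta_Jg_\omega\ge\frac{|J|d-2\ell}{4}-\frac d2\|\Gamma_J-I\|_F^2.$$

*Proof.* Let $R=Z'-\mathbb E[Z'\mid f,\mathcal S_J]$ and $\Lambda=\mathbb E[RR^\top]$. Then $0\preceq\Lambda\preceq dI$ and $\Delta_J=Y_J\Lambda Y_J^\top$. Given $\mathcal S_J$, the function $f$ is a summary of $Z'$, so Claim A.5 gives $\operatorname{tr}\Lambda\ge|J|d-2\ell$.

The left side of the lemma equals $\operatorname{tr}\big(\Gamma_J^2(I+\Gamma_J)^{-1}\Lambda\big)$. It remains to apply the scalar inequality

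$$\frac{x^2}{1+x}\ge\frac14-\frac{(x-1)^2}{2}\qquad(x\ge0)$$

to the eigenvalues of $\Gamma_J$. The inequality is clear for $x\ge1$. For $x\le1$, it follows from $1+x\le2$ and $x^2+(1-x)^2\ge\frac12$. ∎

### A.3 Choosing the Noise Directions

**Lemma A.7.** *There are a family $(g_\omega)$ and a random set $J$ with $|J|\le2s$, drawn jointly with $A\sim\mathcal D$ and independently of $Z,\Xi$, such that every summary of size $\ell\le sd/256$ satisfies*

$$\mathbb E\operatorname{tr}(P_A\Delta_J)\ge\theta sd/80.$$

*Proof.* Put $\bar P=\mathbb EP_A$ and $q=\lceil s/16\rceil$, so that $\ell\le qd/16$.

**Case 1: at least $s/2$ eigenvalues of $\bar P$ are at least $\theta$.** Let the family consist of the top $q$ eigenvectors, and take $J=\Omega$. Then $\Gamma_J=I$ and $\bar P\succeq\theta G_JG_J^\top$. By Lemma A.6,

$$\operatorname{tr}(\bar P\Delta_J)\ge\theta(qd-2\ell)/4\ge7\theta sd/512\ge\theta sd/80.$$

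**Case 2: otherwise.** Let $\Pi$ project onto the eigenvectors of $\bar P$ with eigenvalues below $\theta$. Then $\mu:=\operatorname{tr}(\Pi\bar P)\ge\theta s/2$. For each $A$ in the support, take an eigendecomposition

$$\Pi P_A\Pi=\sum_i\mu_{A,i}\,g_{A,i}g_{A,i}^\top$$

with at most $k$ terms, all having $\mu_{A,i}>0$. Let $\Omega$ be the set of pairs $(A,i)$, with the probability distribution $\pi(A,i)=\mathcal D(A)\mu_{A,i}/\mu$. Then

$$\mathbb E_{\omega\sim\pi}\,g_\omega g_\omega^\top=\Pi\bar P\Pi/\mu\preceq(2/s)I.\tag{6}$$

Draw $A\sim\mathcal D$ and independent decoys $\omega_2,\dots,\omega_q\sim\pi$. Let $J$ consist of the decoys and all pairs $(A,i)$ for this $A$. Then $|J|\le k+q-1\le2s$.

The columns of $W$ lie in the range of $\Pi$, so

$$\operatorname{tr}(P_A\Delta_J)=\sum_i\mu_{A,i}\,g_{A,i}^\top\Delta_Jg_{A,i}.$$

In the $i$th term, use eq. (5) to replace $J$ by the set consisting of $(A,i)$ and the decoys. Now take an independent $\omega_1\sim\pi$ and put $J'=\{\omega_1,\dots,\omega_q\}$. By the definition of $\pi$, and then by exchangeability,

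$$\mathbb E\operatorname{tr}(P_A\Delta_J)\ge\mu\,\mathbb E\,g_{\omega_1}^\top\Delta_{J'}g_{\omega_1}\ge\frac\mu q\,\mathbb E\sum_{\omega\in J'}g_\omega^\top\Delta_{J'}g_\omega.$$

Let $\chi=\sum_{t\ne t'}\langle g_{\omega_t},g_{\omega_{t'}}\rangle^2$, summed over ordered pairs. Then $\|\Gamma_{J'}-I\|_F^2\le\chi$. Each unordered pair of equal labels contributes 2 to $\chi$, so $|J'|\ge q-\chi/2$. By eq. (6), $\mathbb E\chi\le2q(q-1)/s\le q/8$. Lemma A.6 therefore gives

$$\mathbb E\operatorname{tr}(P_A\Delta_J)\ge\frac\mu q\Big(\frac{qd}4-\frac\ell2-\frac{5d}8\,\mathbb E\chi\Big)\ge\frac{9\mu d}{64}\ge\frac{\theta sd}{80}.\qquad∎$$

### A.4 Recovering the Noise from an LRA

Draw $(A,J)$ as in Lemma A.7. Write $P=P_A=UU^\top$, $Q=I-P$ and $Y=Y_J$. With $Z'$ from eq. (4), set

$$X=YZ'/\sqrt d,\qquad\zeta=\|XX^\top-YY^\top\|_F,\qquad\eta^2=\frac{\gamma^2}{15s}.$$

Define

$$A'=\big[\,A,\ \ 3\eta U,\ \ \eta(Q-P)Y,\ \ \eta X\,\big].$$

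The two middle blocks have at most $3s\le d$ columns in total, and we pad them with zeros to exactly $d$ columns. The first of them creates a spectral gap. The second cancels the rotation of the top subspace that $X$ would cause.

Suppose $\zeta\le1$. Then $\|X\|_2^2\le2$ and $\operatorname{rank}X\le|J|$, so the appended columns have squared norm at most $\eta^2(9k+|J|+2|J|)\le\gamma^2$. Thus $A'$ is a $\gamma$-perturbation of $A$, and $\tau(A')^2\le\|QA'\|_F^2\le2$.

**Lemma A.8.** *Suppose $\zeta\le1$. Let $\hat A$ have rank at most $k$, and denote its last $d$ columns by $\eta\hat X$. Then*

$$\|A'-\hat A\|_F^2-\tau(A')^2\ge\tfrac{\eta^2}2\big(\|PX-\hat X\|_F^2-\zeta^2\big).$$

*Proof.* Let $\hat P$ be a rank-$k$ projection with $\hat P\hat A=\hat A$, and put $\rho=\|P-\hat P\|_F$. Then $\operatorname{tr}(P(I-\hat P))=\operatorname{tr}(Q\hat P)=\rho^2/2$. With $K=YY^\top\preceq I$, we have

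$$A'A'^\top=AA^\top+\eta^2\big(9P+2PKP+2QKQ+(XX^\top-K)\big).$$

Take the trace against $P-\hat P$. The term $AA^\top$ contributes at least zero, by the optimality of $P$. The four terms in parentheses contribute at least $9\rho^2/2$, $0$, $-\rho^2$ and $-\rho\zeta$, respectively. Hence

$$\|(I-\hat P)A'\|_F^2-\|QA'\|_F^2\ge\eta^2(3\rho^2-\zeta^2/2).$$

By the Pythagorean identity, $\|A'-\hat A\|_F^2\ge\|(I-\hat P)A'\|_F^2+\eta^2\|\hat PX-\hat X\|_F^2$. The lemma now follows from $\tau(A')\le\|QA'\|_F$ and

$$\|PX-\hat X\|_F^2\le4\rho^2+2\|\hat PX-\hat X\|_F^2.\qquad∎$$

**Proof of Proposition A.4.** The perturbed distribution outputs $A'$ when $\zeta\le1$, and $A$ otherwise. Fix the algorithm's randomness, and run it on $A'$ whether or not $\zeta\le1$.

Present $A'$ in two parts:

1. Insert $\eta W/\sqrt d$ into the last block.
2. Subtract $\eta\,\mathbb E[W\mid\mathcal S_J]/\sqrt d$ from that block, and insert all the other blocks.

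After the first part, the memory or linear sketch is a summary $f(Z)$ of size $\ell$. The second part depends only on $(A,J,\mathcal S_J)$. So $\hat X$ is a function of $(A,J,f,\mathcal S_J)$.

Let $\tilde X$ be the point nearest to $\hat X$ in the Frobenius ball of radius $\sqrt{2k}$. Conditional expectation minimizes squared error, so Lemma A.7 gives

$$\mathbb E\|PX-\tilde X\|_F^2\ge\tfrac1d\,\mathbb E\operatorname{tr}(P\Delta_J)\ge\theta s/80.$$

If $\zeta\le1$, then $PX$ lies in the ball, so $\|PX-\tilde X\|_F^2\le\min\{\|PX-\hat X\|_F^2,\,8k\}$. If $\zeta>1$, then $\|PX-\tilde X\|_F^2\le2k(1+\zeta)+4k\le8k\zeta^2$. Together with Lemma A.8, these bounds show that in both cases

$$\mathbf 1_{\zeta\le1}\cdot\mathrm{err}(A',\hat A)\ge\frac{\gamma^2}{60s}\big(\|PX-\tilde X\|_F^2-8k\zeta^2\big).$$

The right side is always below one, so the cap in the definition of $\mathrm{err}$ has no effect.

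Finally, since $\|Y\|_2\le1$,

$$\mathbb E\zeta^2\le\mathbb E\|Z'Z'^\top/d-I\|_F^2=\mathbb E\,|J|(|J|+1)/d\le6s^2/d.$$

The assumption on $d$ and the bound $s\le k/\theta$ give $8k\,\mathbb E\zeta^2\le\theta s/160$. The expected error is therefore at least $\gamma^2\theta/9600$. ∎

### A.5 Putting Everything Together

Consider an algorithm of size $\ell$ that is $\epsilon$-accurate near $\mathcal D$. Apply Proposition A.4 with $\gamma/2$ in place of $\gamma$ and with $\theta=10^5\epsilon/\gamma^2$. Its error bound exceeds $\epsilon$, so

$$\ell>d\cdot\mathrm{sd}_\theta(\mathcal D)/256=\Omega(d\cdot\mathrm{sd}_\epsilon(\mathcal D)).\tag{7}$$

To obtain the $\kappa$ term, we first perturb $\mathcal D$ so that its top subspace becomes unpredictable. Let $B=\lceil1/\epsilon\rceil$, and choose distinct coordinate vectors $e_{b,i}$ among the padded rows, for $b\le B$ and $i\le k$. Given $A$, let $(x_i)$ attain $\kappa(A)$, and put $y_i=\gamma^2x_i/8$. Draw $b$ uniformly, and replace each top left singular vector $u_i$ by

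$$\sqrt{1-y_i}\,u_i+\sqrt{y_i}\,e_{b,i}.$$

This preserves the singular values. It moves $A$ by squared distance at most $2\sum_iy_i\sigma_i^2\le\gamma^2/4$. Call the resulting distribution $\mathcal D_1$.

On the new rows, the mean projection of $\mathcal D_1$ is diagonal, with entries at most $\epsilon$ and trace $\gamma^2\kappa(\mathcal D)/8$. By eigenvalue interlacing,

$$\mathrm{sd}_\epsilon(\mathcal D_1)\ge\gamma^2\kappa(\mathcal D)/(8\epsilon).$$

The $(\gamma/2)$-perturbation of $\mathcal D_1$ from Proposition A.4 is a $\gamma$-perturbation of $\mathcal D$. So eq. (7) also holds for $\mathcal D_1$, and gives $\ell=\Omega(d\,\kappa(\mathcal D)/\epsilon)$.

Transposing both arguments gives $\ell=\Omega(n\cdot\mathrm{sd}_\epsilon(\mathcal D^\top))$ and $\ell=\Omega(n\,\kappa(\mathcal D)/\epsilon)$. Averaging the four bounds proves Theorem 2.1(b). ∎

## B Proof of Theorem 2.2

### B.1 The Cache

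The next lemma is deterministic, so it applies even when its projections depend on the state of the cache.

**Lemma B.1.** *Let $\hat P_1,\dots,\hat P_N$ be rank-$k$ projections. Starting from $M_1=0$, let*

$$M_{t+1}=\big(\hat P_t+(I-\hat P_t)M_t(I-\hat P_t)-\epsilon I\big)_+.$$

*Then $\operatorname{rank}M_t\le k\lceil1/\epsilon\rceil$ for all $t$. For every partition into intervals $\mathcal I$ and all projections $H_{\mathcal I}$,*

$$\sum_t\Big(\|(I-M_t)\hat P_t\|_F^2+2\epsilon\operatorname{rank}M_{t+1}\Big)\le\sum_{\mathcal I}\Big(8(1+\epsilon|\mathcal I|)\operatorname{rank}H_{\mathcal I}+16\sum_{t\in\mathcal I}\|(I-H_{\mathcal I})\hat P_t\|_F^2\Big).$$

*Proof.* The update preserves $0\preceq M_t\preceq I$. By interlacing, $\lambda_{j+k}(M_{t+1})\le(\lambda_j(M_t)-\epsilon)_+$. Induction gives $\lambda_{jk+1}(M_t)\le(1-j\epsilon)_+$, which proves the rank bound.

Fix an interval and write $H=H_{\mathcal I}$. Let $\psi(M)=3\|M\|_F^2+2\operatorname{tr}M$, and use the potential

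$$\Psi(M)=\psi(M)-8\operatorname{tr}(MH)=4\|M-H\|_F^2-\|I-M\|_F^2+\text{const}.$$

Consider one round, and write $M=M_t$, $P=\hat P_t$ and $Q=I-P$.

*Insertion.* First replace $M$ by $M^+=P+QMQ$. On symmetric matrices, the map $\mathcal L(Z)=Z-QZQ$ is an orthogonal projection for the Frobenius inner product, and

$$\|ZP\|_F^2\le\|\mathcal L(Z)\|_F^2\le2\|ZP\|_F^2.$$

Put $a=\mathcal L(I-M)$ and $b=\mathcal L(I-H)$. Insertion removes the component $a$ from $I-M$. It changes the $\mathcal L$-component of $M-H$ from $b-a$ to $b$, and leaves the other component fixed. Using $\|a-b\|_F^2\ge\frac12\|a\|_F^2-\|b\|_F^2$, we get

$$\begin{aligned}\Psi(M^+)-\Psi(M)&=4\|b\|_F^2-4\|b-a\|_F^2+\|a\|_F^2\\&\le8\|b\|_F^2-\|a\|_F^2\\&\le16\|(I-H)P\|_F^2-\|(I-M)P\|_F^2.\end{aligned}$$

*Shrinkage.* The matrix $M^+-M_{t+1}$ lies between $0$ and $\epsilon I$, and its trace is at least $\epsilon\operatorname{rank}M_{t+1}$. Also $\|M_{t+1}\|_F\le\|M^+\|_F$. Hence

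$$\Psi(M_{t+1})-\Psi(M^+)\le8\epsilon\operatorname{rank}H-2\epsilon\operatorname{rank}M_{t+1}.$$

Add the two bounds and sum over the interval. The endpoint terms involving $\operatorname{tr}(MH)$ cost at most $8\operatorname{rank}H$. The terms involving $\psi$ telescope across all intervals, and $\psi\ge0=\psi(M_1)$. ∎

### B.2 Accuracy

Let $m_t$, $e_t$ and $\hat e_t$ be the value of $m$, the error and its estimate in round $t$. Let $r_t\le2k$ be the sum of the two prediction losses $\|(I-H)P\|_F^2$ for that round's input. Conditioned on the past, Lemma A.2 gives

$$\mathbb Ee_t\le9r_t/m_t+7\delta,\qquad\mathbb E\hat e_t\le9r_t/m_t+\epsilon/2.\tag{8}$$

Call a round *large* if $m_t\ge k/(2\epsilon)$, and *small* otherwise. A large round has conditional expected error at most $37\epsilon$.

In every round, $\ln(m_{t+1}/m_t)\ge-2\epsilon$. In a small round the upper clipping is inactive, so $\ln(m_{t+1}/m_t)\ge\hat e_t/2-2\epsilon$. Since $k\le m_t\le k/\epsilon$, summing over an interval gives

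$$\sum_{t\in\mathcal I\text{ small}}\hat e_t\le4\epsilon|\mathcal I|+2\ln(1/\epsilon).$$

Combining these bounds with $\mathbb E|\hat e_t-e_t|\le12\delta<\epsilon$ proves part (a).

### B.3 Memory

Let $h_t$ be the sum of the ranks of the two caches in round $t$. The caches, random matrices, sketches and workspace take

$$w_t=O(n(m_t+h_t))+\mathrm{poly}(k/\epsilon)=O(n(m_t+h_t))$$

words. By the rank bound in Lemma B.1, this is always $O(nk/\epsilon)$.

The update of $m$ satisfies $m_{t+1}\le(1-\epsilon)m_t+m_t\hat e_t+\epsilon k$, where the last term covers the lower clipping. Take expectations, use eq. (8), and sum over $t$. Since $m_{N+1}\ge m_1$,

$$\mathbb E\sum_tm_t\le\frac{18}\epsilon\,\mathbb E\sum_tr_t+2kN.\tag{9}$$

We now bound $r_t$ and $h_t$. Suppose the algorithm receives a $\gamma$-perturbation $A'_t$ of each $A_t$, possibly $A_t$ itself. We treat the left side, since the right side is symmetric. Denote its cache, prediction and output projection in round $t$ by $M_t,H_t,\hat P_t$, and put

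$$\nu_t=\|\hat P_t-P_{A_t}\|_F^2+\|\hat P_t-P_{A'_t}\|_F^2.$$

Since $I-H_t\preceq(I-M_t)^2\preceq I$,

$$\|(I-H_t)P_{A'_t}\|_F^2\le2\|(I-M_t)\hat P_t\|_F^2+2\nu_t.$$

Let $H_{\mathcal I}$ attain the minimum in eq. (1) for $\mathcal D_{\mathcal I}$. Then

$$\|(I-H_{\mathcal I})\hat P_t\|_F^2\le2\|(I-H_{\mathcal I})P_{A_t}\|_F^2+2\nu_t.$$

Substituting both bounds into Lemma B.1 gives

$$\sum_t\Big(\tfrac1\epsilon\|(I-H_t)P_{A'_t}\|_F^2+\operatorname{rank}M_t\Big)=O\Big(\sum_{\mathcal I}\big(|\mathcal I|+\tfrac1\epsilon\big)\,\mathrm{sd}_\epsilon(\mathcal D_{\mathcal I})+\tfrac1\epsilon\sum_t\nu_t\Big).\tag{10}$$

It remains to bound $\nu_t$. Since $m_t\ge k$, the variable $z$ in Lemma A.2 has conditional expectation at most 16, whatever the caches contain. When eq. (2) holds for $A'_t$, the triangle inequality gives $\|A_t-\hat A_t\|_F^2=O(1+z)\,\tau(A_t)^2$. Lemma A.3 and eq. (3) then give $\nu_t=O(1+z)\,\kappa(A_t)$. With the remaining probability, at most $2\delta$, we use $\nu_t\le4k$. Therefore

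$$\mathbb E\nu_t=O(\kappa(A_t)+\epsilon k).$$

Insert this into eq. (10), add the bound for the right side, and apply eq. (9). Since $k\le\mathrm{sd}_\epsilon(\mathcal D_{\mathcal I})$, this proves part (b).

For part (c), we have $A'_t=A_t$. Expanding in the left singular vectors of $A_t$ gives

$$\|(I-\hat P_t)A_t\|_F^2-\tau(A_t)^2\ge\tfrac12(\sigma_k^2-\sigma_{k+1}^2)\|\hat P_t-P_{A_t}\|_F^2.$$

So $\nu_t\le4e_t/\beta$ when $e_t<1$, and $\nu_t\le4k$ when $e_t=1$. In both cases, $\nu_t\le4(1/\beta+k)e_t$. Part (a) now gives $\frac1\epsilon\,\mathbb E\sum_t\nu_t=O(N(1/\beta+k))$. Using this bound in eq. (10) completes the proof. ∎

### B.4 Proof of Proposition 2.3

Let $\theta=8\cdot10^4\,\epsilon L\le1$. Let $\mathcal D$ be uniform over $\lceil1/\theta\rceil$ diagonal $n\times n$ matrices. Each has $k$ diagonal entries equal to $1/\epsilon$, in positions disjoint from those of the other matrices, and one further diagonal entry equal to 1. Then $\mathrm{sd}_\theta(\mathcal D)=k/\theta$.

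Let $\mathcal D'$ be the distribution from Proposition A.4 with $\gamma=\frac12$, padded to size $3n\times3n$. Each of its matrices has $\kappa\le\tau^2/\sigma_k^2\le2\epsilon^2$. A point mass on such a matrix therefore has $\Phi_\epsilon=O(nk)$.

Draw the first matrix from $\mathcal D'$. In each later round, draw a fresh matrix with probability $1/L$, and otherwise repeat the previous one. If the size chosen for a round is at most $nk/(256\theta)$, then the expected error in that round, conditioned on the past, is at least $\theta/(4\cdot10^4L)=2\epsilon$. In expectation, at most half of the rounds can use such a size. The expected average size is thus at least $nk/(512\theta)=\Omega(nk/(\epsilon L))$. ∎
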